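# Long Sequences with No Unexpected Patterns under a Finite-State Model Are Nearly Periodic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger and Tuzhilin call a temporal pattern unexpected if the ratio of its actual to its expected number of occurrences exceeds a threshold. We ask which sequences contain no unexpected pattern of the form $w_1\mathbf B_K\cdots\mathbf B_Kw_m$, where $\mathbf B_K$ means "before, by at most $K$ positions." Fix $K$, a threshold above 1, and independent events with positive probabilities $p_a$. If some $Kp_a$ is not an integer, then every sufficiently long sequence, of length $N$, contains an unexpected pattern of length $O(\log N)$. Otherwise there are sequences that avoid them up to length $\Omega(N)$. More generally, take any model with a bounded number of hidden states, even one fitted to the data. A sequence either has a fixed period at all but a small fraction of its positions, or contains patterns that are exponentially more frequent than expected. For independent events and the unbounded *before* operator, no long sequence escapes. The proofs rest on a rigidity theorem for stationary processes observed along a random walk. They use compactness and give no explicit exponential rates.

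## 1 Introduction

A pattern discovery system needs a criterion for what to report. Berger and Tuzhilin [2] proposed comparing the number of occurrences of a pattern with the number expected under a probabilistic model. They showed that deciding whether some chain of bounded *before* operators is unexpected is NP-complete. They also showed that a pattern can be extended with the *next* operator without becoming less unexpected, and they mentioned Ramsey's theorem as a direction for further work.

We study a question of Ramsey type about their measure: *can a sequence have nothing to report?* With the *next* operator it cannot, for a simple reason. A string of length $N$ has at most $N$ substrings of length $m$, so under independence the long ones occur far too often. A chain of $m$ events joined by $\mathbf B_K$, however, has about $NK^{m-1}$ placements. When $K$ exceeds the size of the alphabet, there are enough placements to give every chain its share, and counting says nothing.

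We show that the answer is governed by periodicity. For a fair coin, for example, it depends on the parity of $K$. If $K$ is even, some strings have no unexpected chain up to a length proportional to $N$. If $K$ is odd, however large, every long string has one of length $O(\log N)$.

## 2 Characterization of Earlier Work on Patterns with Gaps

Earlier work can be arranged along two dimensions, shown in Table 1. The string is either random or arbitrary, and the gaps in a pattern are either bounded or unbounded.

| | Random string | Arbitrary string |
|---|---|---|
| Bounded gaps | I | IV |
| Unbounded gaps | II | III |

**Table 1.** Problems about occurrences of patterns with gaps.

**Class I.** Limit laws and significance thresholds for a fixed pattern are given in [9, 12]. Whether a long word occurs at all with bounded gaps is a percolation problem, studied in [10, 1].

**Class II.** Jeong and Pernice [15] consider a uniformly random binary string. They prove that a random subsequence of linear length occurs, with high probability, exponentially more often than expected. Our Theorem 3 finds an exponentially over-represented subsequence in *every* long string. Their rate is explicit and ours is not.

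**Class III.** By averaging, every string of length $N$ over $q$ letters has a subsequence that occurs at least $(1+1/q-o(1))^N$ times; see Fang [6]. Bukh and Saatashvili [3] obtain a stronger bound as $q\to\infty$. Theorem 3 improves the base $1+1/q$ for every $q\ge2$. We are not aware of an earlier improvement for $q=2$.

**Class IV.** This is the setting of [2] and of our main results. Algorithmic questions are treated in [2, 4]. The closest structural work concerns colorings of a graph seen by a random walk [8, 11, 13]. Gross and Grupel [11] observe that if every vertex has the same proportion of neighbors of each color, then the walk sees independent colors. We prove a robust converse for walks on the integers with steps uniform on $\{1,\dots,K\}$. If the colors seen are within a subexponential factor of the independent law, then the proportions are correct at almost all positions.

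Section 3 states the results. Section 4 develops the method, and Section 5 applies it. The rigidity theorem is proved in the Appendix.

## 3 Avoiding Unexpected Patterns: The Problem Formulation

Let $\Sigma$ be an alphabet of $q\ge2$ events and $S=S_1\cdots S_N$ a string over it. A *chain* of length $m$ is a pattern $w=w_1\mathbf B_K\cdots\mathbf B_Kw_m$ with $w_i\in\Sigma$. An *occurrence* of $w$ is a tuple $1\le x_1<\dots<x_m\le N$ with $S_{x_i}=w_i$ and $x_{i+1}-x_i\le K$. Dropping the bound on the gaps gives *$\mathbf B$-chains*, whose occurrences are ordinary subsequences.

We consider two kinds of model.

- In an *independent model*, events are independent with probabilities $p_a>0$. We write $p(w)=\prod_ip_{w_i}$ and $p_{\min}=\min_ap_a$.
- In a *$D$-state model*, each event is a function of the current state of a time-homogeneous Markov chain on $D$ states, with any initial distribution. This covers Markov chains on Web pages, as in [2], and hidden Markov models.

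**Definition 1** (after [2]). *Let $\mathsf A[w]$ be the number of occurrences of $w$ in $S$, and $\mathsf E[w]$ the expected number in a string of length $N$ drawn from the model. Put $IM(w)=\mathsf A[w]/\mathsf E[w]$, where $0/0=0$ and a positive number divided by $0$ is $\infty$. Given $T>1$, the chain is* unexpected *if $IM(w)>T$. Let $M_m(S)$ be the maximum of $IM(w)$ over chains of length $m$.*

**Problem (AVOIDANCE):** For which strings does $M_m(S)$ remain small when $m$ is much larger than $\log N$?

**Example:** Take a fair coin, $S=0101\cdots$, and $m=o(N)$. If $K=2$, a partial occurrence away from the end of the string has exactly one continuation by each event. Hence every chain has $IM=1+o(1)$. If $K=3$, two of the three continuations change the event, and an alternating chain has $IM\sim(4/3)^{m-1}$. □

One might hope to do better for $K=3$ with an irregular string whose local errors cancel. Our first theorem shows that exponential growth cannot be removed in this way.

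**Definition 2.** *A* window *consists of $K$ consecutive positions of $S$. In an independent model it is* balanced *if it contains each event $a$ exactly $Kp_a$ times.*

**Theorem 1.** *Fix $K$ and an independent model. Let $b$ be the number of unbalanced windows of $S$.*

*(a) For every $\varepsilon>0$ there is $c>0$, independent of $S$ and $N$, such that $b\ge\varepsilon N$ implies*
$$M_m(S)\ge e^{cm}/N\qquad\text{for all }1\le m\le cN.$$

*(b) If $Km<N$, then $M_m(S)\le\frac N{N-Km}\,p_{\min}^{-(b+K+1)}$. If also $b=0$, then $M_m(S)\le\frac{N+K}{N-Km}$.*

**Proof:** See Section 5.1.

Thus all chains of length at most $N/(2K)$ have $IM\le e^{o(N)}$ if and only if $b=o(N)$. Such strings are nearly periodic, since balanced windows starting at $x$ and $x+1$ force $S_x=S_{x+K}$.

**Corollary 1.** *Fix $K$, $T>1$ and an independent model. Let $m^*(N)$ be the least $m$ such that every string of length $N$ has an unexpected chain of length at most $m$. As $N\to\infty$,*
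$$m^*(N)=\begin{cases}\Theta(N)&\text{if every }Kp_a\text{ is an integer},\\ \Theta(\log N)&\text{otherwise.}\end{cases}$$

**Proof:** See Section 5.1.

A user who finds unexpected patterns might blame the model and fit a better one. In the next theorem the constants do not depend on the model, so refitting with the same number of states does not help.

**Theorem 2.** *For all $q,K,D$ there is an integer $L\ge1$ with the following property. For every $\varepsilon>0$ there is $c=c(q,K,D,\varepsilon)>0$ such that, if $S_x\ne S_{x+L}$ for at least $\varepsilon N$ positions $x\le N-L$, then under every $D$-state model*
$$M_m(S)\ge e^{cm}/N\qquad\text{for all }1\le m\le cN.$$

**Proof:** See Section 5.2.

For independent events, the exceptions disappear when the gaps are unbounded.

**Theorem 3.** *Fix an independent model and $0<\alpha\le1$. There is $c>0$ such that, for all large $N$ and all $\alpha N\le m\le N$, every string of length $N$ has a $\mathbf B$-chain of length $m$ with $IM\ge e^{cN}$.*

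*Consequently, for each $q\ge2$ there is $\delta_q>0$ such that, for all large $N$, every string of length $N$ over $q$ letters has a subsequence occurring at least $(1+1/q+\delta_q)^N$ times.*

**Proof:** See Section 5.3.

## 4 Method

### 4.1 Naive Test

We generate chains by walking along the string. A *gap law* is a distribution $(\varphi_j)$ on the positive integers of one of two kinds:

- it has finite support with greatest common divisor 1; or
- it is geometric, $\varphi_j=\beta(1-\beta)^{j-1}$ with $0<\beta<1$.

Let $\mu$ be its mean and $\varphi(z)=\sum_j\varphi_jz^j$. For a bounded sequence $\sigma$, put
$$(P\sigma)_x=\sum_j\varphi_j\sigma_{x+j}.$$

Extend $S$ arbitrarily to a two-sided infinite sequence. Let $X_0$ be uniform on $\{1,\dots,n\}$, and let the steps $X_{t+1}-X_t$ be independent with the gap law. The *reading* of $S$ is the sequence $Y_t=S_{X_t}$, and $\mathbb P$ denotes its law. We compare $\mathbb P$ with another law $\mathbb Q$ on sequences of events, using the relative entropy of the first $m$ terms:
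$$\mathrm{KL}_m=\sum_{w\in\Sigma^m}\mathbb P(w)\ln\frac{\mathbb P(w)}{\mathbb Q(w)}.$$

**Lemma 1.** *Let the gaps be uniform on $\{1,\dots,K\}$ and let $n=N-Km\ge1$. Let $\mathbb Q$ be the law of the reading of a random infinite sequence drawn from the model, with starting point uniform on $\{1,\dots,N\}$. Then $IM(w)\ge\frac nN\,\mathbb P(w)/\mathbb Q(w)$ whenever $w\in\Sigma^m$ and $\mathbb P(w)>0$. Hence $M_m(S)\ge\frac nNe^{\mathrm{KL}_m}$.*

**Proof:** A walk with $X_0\le n$ has $X_{m-1}\le N$, so $\mathsf A[w]\ge nK^{m-1}\mathbb P(w)$. Every placement of a chain is a walk starting in $\{1,\dots,N\}$, so $\mathsf E[w]\le NK^{m-1}\mathbb Q(w)$. Finally, the maximum of $\ln(\mathbb P/\mathbb Q)$ is at least its mean under $\mathbb P$. □

The naive way to separate $\mathbb P$ from $\mathbb Q$ is to count short patterns in the reading. This fails when $S$ is itself typical of the model, since all short patterns then have the right overall frequencies. We need a test that also uses *where* in $S$ a pattern is locally in excess.

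### 4.2 Main Test

The main test guesses the position of the walk once in every $\ell$ steps and bets on the local excesses that follow. Each guess costs about $\ln\ell$. Revealing positions at block boundaries is a familiar device for deletion channels [7], and a blockwise test on letter counts is central to [15].

**Lemma 2.** *Let $\Phi_t=F(Y_t,\dots,Y_{t+r})$ with $|F|\le1$, and suppose that $\mathbb E_{\mathbb Q}[\Phi_t\mid Y_0,\dots,Y_{t-1}]=0$ for all $t\ge0$. Let $g_x$ be the mean of $\Phi_0$ for the reading of $S$ started at $x$. For $k\ge1$ put $\ell=k+r$ and*
$$G_x=\frac1{2(r+1)}\sum_{t=0}^{k-1}(P^tg)_x^2.$$
*Then*
$$\mathrm{KL}_m+\ln n\ \ge\sum_{0\le i<\lfloor m/\ell\rfloor}\big(\mathbb E\,G_{X_{i\ell}}-\ln(e\mu\ell)\big).$$

**Proof:** Let $B=\lfloor m/\ell\rfloor$. We may assume $B\ge1$. For a list of positions $\mathbf x=(x_0,\dots,x_{B-1})$, put $\lambda_{i,t}=(P^tg)_{x_i}$ and
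$$W(\mathbf x,Y)=\exp\Big(\frac1{r+1}\sum_{i<B}\sum_{t<k}\big(\lambda_{i,t}\Phi_{i\ell+t}-\tfrac12\lambda_{i,t}^2\big)\Big).$$
This depends only on the first $m$ terms of $Y$.

Under $\mathbb Q$, the $\Phi_t$ in one residue class modulo $r+1$ are martingale differences bounded by 1. Apply Hölder's inequality across the classes and Hoeffding's lemma [14] within each. For any finitely many constants $u_t$, this gives
$$\mathbb E_{\mathbb Q}\exp\Big(\sum_tu_t\Phi_t\Big)\le\exp\Big(\frac{r+1}2\sum_tu_t^2\Big).$$
Hence $\mathbb E_{\mathbb Q}W(\mathbf x,Y)\le1$ for each $\mathbf x$.

Let $\pi$ be the law of $\mathbf X=(X_{i\ell})_{i<B}$. A variable on the positive integers with mean $\mu\ell$ has entropy at most $\ln(e\mu\ell)$. So $\pi$ has entropy at most $\ln n+B\ln(e\mu\ell)$.

Put $\overline W(Y)=\sum_{\mathbf x}\pi(\mathbf x)W(\mathbf x,Y)$. Since $\mathbb E_{\mathbb Q}\overline W\le1$, Jensen's inequality gives
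$$\mathrm{KL}_m\ge\mathbb E_{\mathbb P}\ln\overline W(Y)\ge\mathbb E\ln\pi(\mathbf X)+\mathbb E\ln W(\mathbf X,Y).$$
For the reading of $S$ we have $\mathbb E[\Phi_{i\ell+t}\mid X_{i\ell}]=(P^tg)_{X_{i\ell}}$. The last term therefore equals $\sum_i\mathbb E\,G_{X_{i\ell}}$. □

The statistics $\Phi_t$ will come from the following property of the model.

**Definition 3.** *A* linear rule *for $\mathbb Q$ consists of a function $\psi:\Sigma\to[-1,1]$ and a real polynomial $R(u)=\sum_{j\ge1}R_ju^j$ with $\sum_j|R_j|=1$, such that*
$$\mathbb E_{\mathbb Q}\Big[\sum_jR_j\psi(Y_{t+j})\ \Big|\ Y_0,\dots,Y_t\Big]=0\qquad\text{for all }t\ge0.$$

For independent events, $\psi=\mathbf 1_a-p_a$ and $R(u)=u$ form a linear rule. A linear rule conditions only on the events read so far, which may reveal little about the position of the walk. The next theorem says that a string imitating $\mathbb Q$ must nevertheless nearly obey the rule from almost every individual position.

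**Theorem 4.** *Fix a gap law, an integer $D$ and $\varepsilon>0$. There is $c>0$ such that the following holds. Let $(\psi,R)$ be a linear rule for $\mathbb Q$ with $\deg R\le D$, and put $\sigma_x=\psi(S_x)$. If*
$$\sum_{x=1}^n(R(P)\sigma)_x^2\ge\varepsilon n,\tag{1}$$
*then $\mathrm{KL}_m\ge cm-\ln n$ for all $1\le m\le cn$.*

We deduce this from a statement about stationary processes. Products of sequences are taken termwise, and for a stationary sequence $g$ we write $\|g\|^2=\mathbb E|g_0|^2$.

**Theorem 5 (Rigidity).** *Fix a gap law. Let $(\sigma_x)_{x\in\mathbb Z}$ be a stationary process with values in $[-1,1]$, and let $R$ be a nonzero real polynomial. Suppose that each of the sequences*
$$g=\sigma\cdot P^{a_1}R(P)\sigma,\qquad g=\sigma\cdot P^{a_1}\Big(\sigma\cdot P^{a_2}\big(\sigma\cdot P^{a_3}R(P)\sigma\big)\Big),\tag{2}$$
*with integers $a_1,a_2,a_3\ge0$, satisfies $\sum_{t<k}\|P^tg\|^2=O(\log k)$. The implied constant may depend on $g$. Then $R(P)\sigma=0$ almost surely.*

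**Proof:** See Appendix.

**Proof of Theorem 4:** Suppose there is a counterexample for each $c=1/j$. It satisfies $1\le m\le n/j$ and $0\le\mathrm{KL}_m<m/j-\ln n$. Along this sequence of counterexamples,
$$m\to\infty,\qquad m/n\to0,\qquad(\mathrm{KL}_m+\ln n)/m\to0.$$

We pass to a stationary limit, as in Furstenberg's correspondence principle. Take a subsequence along which $R$ converges and the law of $(\sigma_{X_0+x})_{x\in\mathbb Z}$ converges weakly on $[-1,1]^{\mathbb Z}$. The limiting polynomial is nonzero and the limiting process is stationary. By (1), they satisfy $\|R(P)\sigma\|^2\ge\varepsilon$.

In each counterexample put $y_t=\psi(Y_t)$ and $\rho_t=\sum_jR_jy_{t+j}$. Fix $a_1,a_2,a_3$ and take
$$\Phi_t=y_t\,\rho_{t+a_1}\qquad\text{or}\qquad\Phi_t=y_t\,y_{t+a_1}\,y_{t+a_1+a_2}\,\rho_{t+a_1+a_2+a_3}.$$
By the linear rule, Lemma 2 applies with $r=a_1+a_2+a_3+D$. The corresponding sequences $g$ are those in (2).

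Fix $k$. Then $G_x$ is a bounded, jointly continuous function of $R$ and of the sequence $\sigma$ shifted by $x$. For $t<m$, the law of $X_t$ is within total variation distance $\mu m/n\to0$ of the law of $X_0$. Divide the inequality of Lemma 2 by $m$ and take the limit. For the limiting process we obtain
$$\sum_{t<k}\|P^tg\|^2\le2(r+1)\ln\big(e\mu(k+r)\big).$$
This holds for every $k$, so Theorem 5 gives $R(P)\sigma=0$, a contradiction. □

## 5 Applications

In Sections 5.1 and 5.2, the gap law, $n$ and $\mathbb Q$ are those of Lemma 1. We may assume $\varepsilon\le1$.

### 5.1 Independent events

**Proof of Theorem 1:** (a) Let $m\le\varepsilon N/(2K)$, so that $n\ge N/2$. At least $\varepsilon N/2$ of the windows $\{x+1,\dots,x+K\}$ with $1\le x\le n$ are unbalanced. Some event $a$ has the wrong count in at least $\varepsilon N/(2q)$ of them.

Take $\psi=\mathbf 1_a-p_a$ and $R(u)=u$. Then $(P\sigma)_x$ is the frequency of $a$ in the window minus $p_a$. Let $\delta$ be the least nonzero value of $|i/K-p_{a'}|$ over $0\le i\le K$ and $a'\in\Sigma$. Then (1) holds with $\varepsilon\delta^2/(2q)$ in place of $\varepsilon$. Theorem 4 and Lemma 1 give the claim, after decreasing $c$.

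(b) Call $x\in\{1,\dots,N\}$ *bad* if some event $a$ occurs more than $Kp_a$ times at the positions $x+1,\dots,\min(x+K,N)$. There are at most $b+K$ bad positions, and none if $b=0$.

Fix $w$. Let $C_i(x)$ be the number of ways to place $w_{i+1},\dots,w_m$ after $x_i=x$, divided by $\prod_{j>i}Kp_{w_j}$. Then $C_m=1$. If $x$ is not bad, $C_i(x)$ is at most the largest $C_{i+1}(x')$ with $x'>x$. If $x$ is bad, the same bound holds with an extra factor $1/p_{\min}$.

Positions increase, so each bad position contributes at most once. Thus $C_1\le p_{\min}^{-(b+K)}$, and $C_1\le1$ if $b=0$. Let $N_1$ be the number of positions carrying $w_1$. Since $\mathsf E[w]\ge(N-Km)K^{m-1}p(w)$,
$$IM(w)\le\frac{N_1}{(N-Km)\,p_{w_1}}\max_xC_1(x).$$
Always $N_1\le N$. If $b=0$, covering $S$ by $\lceil N/K\rceil$ windows gives $N_1\le(N+K)p_{w_1}$. □

**Proof of Corollary 1:** Suppose that every $Kp_a$ is an integer. Repeating one balanced window gives a string with $b=0$. By Theorem 1(b), for large $N$ it has no unexpected chain of length at most $(T-1)N/(2KT)$. On the other hand, any string $S$, taken as a chain of length $N$, has $IM=1/p(S)>T$ for large $N$.

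Otherwise every window is unbalanced, and Theorem 1(a) gives an unexpected chain of length $\lceil c^{-1}\ln(2TN)\rceil$.

For the matching lower bound, draw $S$ from the model and let $m\le\ln N/(2\ln(q/p_{\min}))$. Grouping occurrences by their first position writes $\mathsf A[w]/K^{m-1}$ as a sum of variables in $[0,1]$. Two of these are independent if their positions differ by at least $Km$. The variance of the sum is therefore at most $2Km$ times its mean, and the mean is at least $Np_{\min}^m/2$. By Chebyshev's inequality,
$$\Pr[IM(w)>T]\le\frac{4Km}{(T-1)^2Np_{\min}^m}.$$
The sum over all chains in this range of lengths is $O(N^{-1/2}\log^2N)$. So some string has no unexpected chain among them. □

Under the hypothesis of Theorem 1(a), long unexpected chains can be found by sampling. Let $(2/c)\ln N\le m\le cN$. For a random reading, $\ln(\mathbb P(w)/p(w))$ has mean at least $cm/2$ and never exceeds $m\ln(1/p_{\min})$. By Lemma 1, a single reading has $IM\ge\frac12e^{cm/4}$ with probability at least $c/(4\ln(1/p_{\min}))$.

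The rate $c$ can be extremely small. The next result shows that it has no lower bound polynomial in $1/K$, even when every window is unbalanced.

**Proposition 1.** *Take a fair coin and $K=2^s+1$ with $s\ge1$. For every multiple $N$ of $2^s$ there is a string with*
$$M_m(S)\le\frac N{N-Km}\exp\big(2^{-s(s-1)}m\big)\qquad\text{whenever }Km<N.$$

**Proof:** Repeat a binary de Bruijn cycle of order $s$. This is a cyclic word of length $2^s$ containing each word of length $s$ once. Let $\mathbb P^\circ$ be the law of the reading of the cycle from a uniform starting point. Then $IM(w)\le\frac N{N-Km}2^m\mathbb P^\circ(w)$.

A step of size $K$ advances by one position on the cycle. A step conditioned to be smaller than $K$ lands at a uniform position. Given which steps equal $K$, the reading thus consists of independent substrings of the cycle with uniform starting points. Such a substring of length $j$ takes any given value with probability at most $2^{-j}2^{\max(j-s,0)}$.

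Hence $2^m\mathbb P^\circ(w)\le\mathbb E\,2^H$, where $H$ counts the blocks of $s$ consecutive steps that all equal $K$. Blocks starting in one residue class modulo $s$ are independent. Hölder's inequality gives
$$\mathbb E\,2^H\le(1+2^sK^{-s})^{m/s}\le\exp(2^{s-s^2}m).\qquad\square$$

### 5.2 Dependent events

**Proof of Theorem 2:** Fix an injective $\psi:\Sigma\to[-1,1]$. Suppose the model has transition matrix $H$. Under $\mathbb Q$, the hidden states visited by the walk form a Markov chain with matrix $\varphi(H)$. Let $\chi$ be the characteristic polynomial of $\varphi(H)$, and let $R(u)$ be $u\chi(u)$ normalized as in Definition 3. By the Cayley–Hamilton theorem, $(\psi,R)$ is a linear rule of degree $D+1$.

Put $J=K(D+1)$ and $L=(q^J)!$. Consider any polynomial $R$ of degree at most $D+1$ normalized as in Definition 3, and any two-sided sequence $S$ with $R(P)\sigma\equiv0$. This equation is a nontrivial linear recurrence of span at most $J$. So any $J$ consecutive events determine both the next event and the previous one. Two equal blocks of length $J$ occur within distance $q^J$, and therefore $S$ has a period dividing $L$.

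The pairs $(S,R)$ with $S_0\ne S_L$ form a compact set. By the previous paragraph it is covered by the increasing open sets
$$\Big\{\sum_{|x|\le k}(R(P)\sigma)_x^2>1/k\Big\},\qquad k=1,2,\dots.$$
Hence one $k=k(q,K,D)$ works for all such pairs.

Now let $S$ satisfy the hypothesis of the theorem, and let $m\le\varepsilon N/(2K)$ and $N\ge8k/\varepsilon$. Both inequalities follow from $1\le m\le cN$ if $c$ is small. At least $\varepsilon N/4$ positions $x$ with $k<x\le n-k$ have $S_x\ne S_{x+L}$. Summing the inequality above over these positions gives (1), with $\varepsilon/(4k(2k+1))$ in place of $\varepsilon$. Theorem 4 and Lemma 1 complete the proof. □

### 5.3 The unbounded *before* operator

**Proof of Theorem 3:** Here $M_m$ refers to $\mathbf B$-chains, and $\mathsf E[w]=\binom Nmp(w)$. So $IM$ is the density of a uniformly chosen subsequence of length $m$ with respect to the independent law. Deleting a uniformly chosen letter takes both laws at length $m+1$ to the corresponding laws at length $m$. Thus $1\le M_m\le M_{m+1}$, and it suffices to bound $M=M_{\lfloor\alpha N\rfloor}$ from below.

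Use geometric gaps with $\beta=\alpha/2$. Let $n=\lfloor N/2\rfloor$, let $\mathbb Q$ be the independent law, and take $\psi=\mathbf 1_a-p_a$ and $R(u)=u$. We have $|\sigma_x|\ge p_{\min}$ and
$$(P\sigma)_x-(1-\beta)(P\sigma)_{x+1}=\beta\sigma_{x+1}.$$
Of two consecutive terms of $P\sigma$, one therefore has absolute value at least $\beta p_{\min}/2$. So Theorem 4 applies to every $S$, with a constant $c_0$ that we may take to be at most $\beta/2$. For $m=\lfloor c_0n\rfloor$ it gives $\mathrm{KL}_m\ge c_0m-\ln n$.

To bound $\mathrm{KL}_m$ from above, mark each position independently with probability $\beta$. Let $V$ be the word formed by the marked positions in $\{1,\dots,N\}$. For $|u|\le\alpha N$,
$$\Pr[V=u]=\mathsf A[u]\,\beta^{|u|}(1-\beta)^{N-|u|}\le M\Pr[\,|V|=|u|\,]\,p(u).$$
Summing over $u$ and over the at most $N$ possible locations of a word $w\in\Sigma^m$, we get
$$\Pr[\,|V|\le\alpha N\text{ and }w\text{ is a substring of }V\,]\le NMp(w).$$

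The walk is obtained by conditioning $X_0$ to be marked, an event of probability $\beta$, and then visiting the subsequent marks. Let $\mathcal E$ be the event that $X_{m-1}\le N$ and $|V|\le\alpha N$. Since $m/\beta\le N/4$, the law of large numbers gives $\mathcal E$ conditional probability $1-o(1)$. For large $N$ it follows that $\mathbb P(w\mid\mathcal E)\le2NMp(w)/\beta$. By convexity of relative entropy,
$$\mathrm{KL}_m\le\ln(2NM/\beta)+o(1)\cdot m\ln(1/p_{\min}).$$
Therefore $\ln M\ge c_0m-o(N)$, which proves the first claim.

For the second, take equal probabilities, $\alpha=1/(q+1)$ and length $m=\lceil\alpha N\rceil$. Then $\mathsf E[w]=\binom Nmq^{-m}=(1+1/q)^Ne^{-o(N)}$. □

## 6 Conclusions and Future Work

For independent events we characterized the strings that have no exponentially unexpected chains, and for finite-state models we showed that such strings are nearly periodic. Once the window and the size of the model are fixed, long unexpected chains exist in all data that are not nearly periodic. Their existence alone is then no evidence against the model.

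Our proof gives no explicit value for the rate in Theorem 1(a). Determining its order for a fair coin and large odd $K$ is open; Proposition 1 bounds it above for $K=2^s+1$. We also leave open the corresponding question for walks that can step backwards.

## A Appendix: Proof of Theorem 5

The idea is to isolate a narrow frequency band $\xi$ of $\sigma$. The patterns with four factors in (2) make well-separated copies of $\xi$ almost uncorrelated in fours. This forces the sums of $\bar\xi_x\xi_{x+h}$ over $x$ to have variance growing linearly, on average over $h$. The patterns with two factors forbid such growth. We pass between gaps and steps through the generating function $\varphi$, as is done in trace reconstruction [5, 16].

### A.1 Preliminaries

We identify a stationary sequence with its term at 0. Let $U$ be the unitary shift on the complex space $L^2$, so that $U^j\sigma=\sigma_j$ and $P=\varphi(U)$. Let $\Pi$ be the projection onto the invariant functions. By the mean ergodic theorem, the Cesàro and Abel means of the powers of $U$, and of $U^{-1}$, converge strongly to $\Pi$.

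Let $\mathbb T$ be the unit circle. Let $\mathcal W$ be the Banach algebra of functions $k(z)=\sum_{j\in\mathbb Z}k_jz^j$ on $\mathbb T$ with finite norm $\sum_j(1+|j|)|k_j|$. It contains all smooth functions. Write $\|k\|_1=\sum_j|k_j|$, and let $k^*$ have coefficients $\bar k_j$.

Let $\nu$ be the spectral measure of $\sigma$, so that
$$\mathbb E[\sigma\cdot k(U)\sigma]=\int k\,d\nu,\qquad\|k(U)\sigma\|^2=\int|k|^2\,d\nu.$$
Its support $Z\subset\mathbb T$ is invariant under conjugation. Let $\mathcal N\subset\mathcal W$ be the closed ideal of functions vanishing on $Z$. For $k\in\mathcal N$ we have $k(U)\sigma=k(U^{-1})\sigma=0$. Put
$$\mathcal A=R(\varphi)\,\mathbb C[\varphi]+\mathcal N.$$
Let $\mathcal B$ be the closure of $\mathcal A$ in $\mathcal W$, and $\mathcal B_0$ the closure of $\mathbb C[\varphi]$. These three spaces are invariant under $k\mapsto k^*$.

Let $g$ be one of the functions in (2). Since $P$ is a contraction, the hypothesis gives $\|P^tg\|^2=O(t^{-1}\log t)$. We also have $|\varphi(e^{i\theta})|^2\ge1-O(\theta^2)$. So the spectral measure $\nu_g$ of $g$ gives mass $O(\delta^2\log(1/\delta))$ to the arc $|\theta|\le\delta$. Thus $\Pi g=0$, in particular $\mathbb Eg=0$, and $\int|\theta|^{-3/2}d\nu_g<\infty$.

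For $0<r<1$ define
$$V_r(g)=\sum_{d\in\mathbb Z}r^{|d|}\,\mathbb E[g\cdot U^d\bar g].$$
This is the integral of the Poisson kernel against $\nu_g$. The kernel is $O(\sqrt{1-r}\,|\theta|^{-3/2})$, so $V_r(g)\to0$ as $r\uparrow1$. Since $\sqrt{V_r}$ is a seminorm, we obtain for $g_k=\sigma\cdot k(U)\sigma$ that
$$\Pi g_k=0\quad\text{and}\quad\lim_{r\uparrow1}V_r(g_k)=0\qquad\text{for all }k\in\mathcal A.\tag{3}$$

Next define the trilinear form
$$\Lambda(k,l,k')=\sum_{a,b,c\in\mathbb Z}k_al_bk'_c\;\mathbb E[\sigma_0\sigma_a\sigma_{a+b}\sigma_{a+b+c}].$$
Its absolute value is at most $\|k\|_1\|l\|_1\|k'\|_1$. It vanishes if $k$ or $k'$ lies in $\mathcal N$. Since the functions with four factors in (2) have mean zero,
$$\Lambda=0\quad\text{on }\mathcal B\times\mathcal B_0\times\mathcal B.\tag{4}$$

Suppose first that $\varphi(Z)$ is finite. The functions with two factors have mean zero, so $\int G(\varphi)R(\varphi)\,d\nu=0$ for every polynomial $G$. Choose $G$ to agree with $\overline R$ on $\varphi(Z)$. Then $\|R(P)\sigma\|^2=0$, as required.

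From now on we assume that $\varphi(Z)$ is infinite, and derive a contradiction.

### A.2 Choosing a frequency

Call $z_0\in\mathbb T$ *simple* if $\varphi'(z_0)\ne0$ and no other point of $\mathbb T$ has the same image under $\varphi$. The point 1 is simple, because the support of the gap law has greatest common divisor 1.

All but finitely many points of $\mathbb T$ are simple. For geometric gaps this holds because $\varphi$ is a Möbius map. For finite support it follows from a theorem of Quine [17]: *if a nonconstant polynomial is not a polynomial in $z^j$ for any $j>1$, then only finitely many pairs of distinct points of $\mathbb T$ have equal images.*

Let $z_0$ be simple. The analytic function $\tau(\zeta,z)=(\varphi(\zeta)-\varphi(z))/(\zeta-z)$ has no zero on $\{z_0\}\times\mathbb T$. Hence it has none on $\overline\Delta\times\mathbb T$, for a small open disc $\Delta$ centered at $z_0$. It follows that
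$$\omega(\zeta,z)=\frac1{\zeta-z}-\frac{\varphi'(\zeta)}{\varphi(\zeta)-\varphi(z)}=\frac{\tau(\zeta,z)-\tau(\zeta,\zeta)}{(\zeta-z)\,\tau(\zeta,z)}\tag{5}$$
is analytic near $\overline\Delta\times\mathbb T$. Let $\Delta^{+}$ and $\Delta^{-}$ be the parts of $\Delta$ outside and inside $\mathbb T$. Their images under $\varphi$ are connected and avoid $\varphi(\mathbb T)$.

We use two such discs. The first, $\Delta_0$, is centered at 1. The set $\varphi(\Delta_0^+)$ contains real numbers larger than 1, so it lies in the unbounded component of $\mathbb C\setminus\varphi(\mathbb T)$.

For the second, let $\Omega$ be the unbounded component of $\mathbb C\setminus\varphi(Z)$. Its boundary lies in $\varphi(Z)$ and is infinite. Indeed, a finite set does not separate the plane, so a finite boundary would force $\varphi(Z)=\partial\Omega$ to be finite. We may therefore choose a simple $z_0\in Z$ with
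$$\varphi(z_0)\in\partial\Omega,\qquad R(\varphi(z_0))\ne0.$$
Take its disc $\Delta$ so small that $R(\varphi)$ has no zero on $\overline\Delta$. Since $\varphi$ is an open map, $\Delta\cap\varphi^{-1}(\Omega)$ is a nonempty open set. It meets $\Delta^s$ for some sign $s=\pm1$, and by connectedness $\varphi(\Delta^s)\subset\Omega$.

**Lemma 3.** *In (i) and (ii), distances are taken in $\mathcal W$, $h\to+\infty$, and $A>0$ is arbitrary.*

*(i) If $f$ is smooth on $\mathbb T$ with support in $\Delta$, then $\operatorname{dist}(z^{sh}f,\mathcal B)=O(h^{-A})$.*

*(ii) If $f$ is smooth on $\mathbb T$ with support in $\Delta_0$, then $\operatorname{dist}(z^hf,\mathcal B_0)=O(h^{-A})$.*

*(iii) For $r<1$ close to 1 there are $\kappa^{(r)}\in\mathcal W$, with real coefficients, such that $(1-rz)^{-1}-\kappa^{(r)}\in\mathcal B_0$. As $r\uparrow1$ they converge in $\mathcal W$ to a limit $\kappa$.*

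**Proof:** We begin with the argument behind Runge's theorem. Let $\mathcal B'$ be the closure of $\mathbb C[\varphi]+\mathcal N$. For $u\notin\varphi(Z)$, the class of $u-\varphi$ is invertible in $\mathcal W/\mathcal N$. Its inverse is represented by any smooth function equal to $1/(u-\varphi)$ on $Z$.

This inverse is analytic in $u$. For large $|u|$, the geometric series shows that it lies in $\mathcal B'/\mathcal N$. By the identity theorem it lies there for all $u\in\Omega$. Taking $u=\varphi(\zeta)$ and using (5), we get
$$\frac1{\zeta-z}-\omega(\zeta,z)\in\mathcal B'\qquad\text{for }\zeta\in\Delta^s,\tag{6}$$
as a function of $z$.

Let $F=z^{sh}f$. Put $\zeta=\rho u$ in (6), where $u$ ranges over the support of $f$, $\rho$ is close to 1, and $s(\rho-1)>0$. Integrate against $F(u)\,du/(2\pi i)$ and let $\rho\to1$. The resulting function lies in $\mathcal B'$.

The first term of (6) contributes $\sum_{j\ge0}F_jz^j$ if $s=1$, and $-\sum_{j<0}F_jz^j$ if $s=-1$. The coefficients of $f$ decay rapidly, so in both cases the contribution is within $O(h^{-A})$ of $sF$. The second term contributes
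$$-\frac1{2\pi i}\int_{\mathbb T}u^{sh}f(u)\,\omega(u,z)\,du.$$
By repeated integration by parts in $u$, this has norm $O(h^{-A})$ in $\mathcal W$. Hence $\operatorname{dist}(z^{sh}f,\mathcal B')=O(h^{-A})$. To obtain (i), apply this to $f/R(\varphi)$ and use $R(\varphi)\mathcal B'\subset\mathcal B$.

The same argument with $\mathbb T$, $\Delta_0$, $+1$ and $\mathcal B_0$ in place of $Z$, $\Delta$, $s$ and $\mathcal B'$ proves (ii). In that setting, (6) at $\zeta=1/r$ gives (iii), with $\kappa^{(r)}=r^{-1}\omega(1/r,\cdot)$. □

### A.3 Fourth moments of the band

Choose a closed arc $I\subset\Delta\cap\mathbb T$ centered at $z_0$, so short that $I_0=\{z/z':z,z'\in I\}$ lies in $\Delta_0$. Fix a smooth $f$ supported in $I$ with $f(z_0)=1$, and put
$$\xi_x=\sum_uf_u\sigma_{x+u},\qquad\Gamma(a,b,c)=\mathbb E[\bar\xi_0\,\xi_a\,\xi_{a+b}\,\bar\xi_{a+b+c}].$$
The process $\xi$ is bounded and stationary. Since $z_0\in Z$, we have $\mathbb E|\xi_0|^2>0$.

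**Lemma 4.** *If $t=\min(sa,b,sc)\ge1$, then $\Gamma(a,b,c)=O(t^{-2})$, uniformly in $a,b,c$.*

**Proof:** Consider the smooth function
$$\Psi(z_1,z_2,z_3)=\overline{f(z_1)}\,f(z_1/z_2)\,f(z_2/z_3)\,\overline{f(1/z_3)}$$
on $\mathbb T^3$, with Fourier coefficients $\Psi_{\mathbf n}$. Expanding the four factors of $\Gamma$ gives
$$\Gamma(a,b,c)=\sum_{\mathbf n\in\mathbb Z^3}\Psi_{\mathbf n}\,\Lambda(z^{a+n_1},z^{b+n_2},z^{c+n_3}).$$

On the support of $\Psi$ we have $z_1\in I$, $z_2\in I_0$ and $\bar z_3\in I$. Choose smooth functions $\chi$ and $\chi_0$, supported in $\Delta$ and $\Delta_0$ and equal to 1 on $I$ and $I_0$ respectively. Multiplying $\Psi$ by $\chi(z_1)\chi_0(z_2)\chi^*(z_3)$ leaves it unchanged. Hence
$$\Gamma(a,b,c)=\sum_{\mathbf n}\Psi_{\mathbf n}\,\Lambda(z^{a+n_1}\chi,\ z^{b+n_2}\chi_0,\ z^{c+n_3}\chi^*).$$

The three arguments are bounded in the norm $\|\cdot\|_1$. If $\max_i|n_i|\le t/2$, Lemma 3 places them within $O(t^{-2})$ of $\mathcal B$, $\mathcal B_0$ and $\mathcal B$ respectively. By (4), the value of $\Lambda$ is then $O(t^{-2})$. The remaining coefficients $\Psi_{\mathbf n}$ have total absolute value $O(t^{-2})$, since $\Psi$ is smooth. □

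This disposes of the case $s=-1$. There Lemma 4 gives
$$\mathbb E\big[|\xi_0|^2|\xi_{-h}|^2\big]=\Gamma(-h,h,-h)\to0,$$
whereas the Cesàro limit of the left side is $\|\Pi|\xi_0|^2\|^2\ge(\mathbb E|\xi_0|^2)^2>0$.

From now on $s=1$. For each fixed $t\in\mathbb Z$ we then have
$$\frac1H\sum_{h=1}^H\bar\xi_{-h}\,\bar\xi_{h+t}\longrightarrow0\quad\text{in }L^2.\tag{7}$$
Indeed, the inner product of the terms with indices $h>h'$ is $\Gamma(h-h',2h'+t,h-h')$. By Lemma 4 it tends to zero as $\min(h-h',h')\to\infty$.

### A.4 The limiting variance

We would like to apply (3) to $k=z^h|f|^2$, but this function is only close to $\mathcal A$. We therefore express the limit in (3) by a formula that is continuous in $k$. Put
$$\eta(b)=\mathbf 1[b\ge0]-\kappa_b,\qquad C(i,j,d)=\mathbb E[\sigma_0\sigma_i\sigma_d\sigma_{d+j}],$$
$$\mathcal V(k)=\sum_{i,j}k_i\bar k_j\sum_d\big(1-\eta(d-i)-\eta(-d-j)\big)\,C(i,j,d).$$
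The absolute values of the weights in parentheses sum over $d$ to $O(1+|i|+|j|)$. So $\mathcal V$ comes from a bounded sesquilinear form on $\mathcal W$.

**Lemma 5.** *$\mathcal V$ vanishes on $\mathcal B$.*

**Proof:** By continuity it suffices to treat $k\in\mathcal A$. Put $\theta_r(b)=r^b\mathbf 1[b\ge0]$ and $\eta_r(b)=\theta_r(b)-\kappa^{(r)}_b$. By Lemma 3(iii), $\eta_r$ is the coefficient sequence of an element of $\mathcal B_0$. So (4) gives
$$\Lambda(k,\eta_r,k^*)=\Lambda(k^*,\eta_r,k)=0.$$
Subtracting both from $V_r(g_k)$, we get
$$V_r(g_k)=\sum_{i,j}k_i\bar k_j\sum_d\big(r^{|d|}-\eta_r(d-i)-\eta_r(-d-j)\big)\,C(i,j,d).\tag{8}$$

The weight in (8) equals
$$[\theta_r(d)-\theta_r(d-i)]+[\theta_r(-d)-\theta_r(-d-j)]-\mathbf 1[d=0]+\kappa^{(r)}_{d-i}+\kappa^{(r)}_{-d-j}.$$
The sequence $\theta_r$ has total variation 2. So the absolute values of these weights sum over $d$ to $O(1+|i|+|j|)$, uniformly in $r$. By dominated convergence we may let $r\uparrow1$ separately for each pair $(i,j)$.

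The terms involving $\kappa^{(r)}$, and the terms with $|d|\le|i|+|j|$, converge to their counterparts in $\mathcal V$. What remains is
$$(1-r^{-i})\sum_{d>|i|+|j|}r^dC(i,j,d)+(1-r^{-j})\sum_{d<-|i|-|j|}r^{|d|}C(i,j,d).$$
By the mean ergodic theorem this tends to $-(i+j)\gamma_{ij}$, where $\gamma_{ij}=\mathbb E[\Pi(\sigma_0\sigma_i)\,\Pi(\sigma_0\sigma_j)]$.

Since $\Pi g_k=0$, we have $\sum_ik_i\gamma_{ij}=0$ for each $j$, and $\sum_j\bar k_j\gamma_{ij}=0$ for each $i$. Hence these remainders contribute nothing. By (3), $\mathcal V(k)=\lim_{r\uparrow1}V_r(g_k)=0$. □

### A.5 The contradiction

Let $k^{(h)}=z^h|f|^2$. Its norm in $\mathcal W$ is $O(h)$, and by Lemma 3(i) its distance from $\mathcal B$ is $O(h^{-2})$. Lemma 5 therefore gives
$$\mathcal V(k^{(h)})\to0\qquad\text{as }h\to\infty.\tag{9}$$

We now compute this quantity directly. We have $k^{(h)}_i=\sum_{h+v-u=i}\bar f_uf_v$. After a shift of the index $d$,
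$$\begin{aligned}\mathcal V(k^{(h)})=\sum_d\sum_{u,v,u',v'}&\bar f_uf_vf_{u'}\bar f_{v'}\,\big(1-\eta(d+u'-h-v)-\eta(u-d-h-v')\big)\\&\times\mathbb E[\sigma_u\,\sigma_{h+v}\,\sigma_{d+u'}\,\sigma_{d+h+v'}].\end{aligned}$$
Define
$$J(h,d)=\mathbb E[\bar\xi_0\,\xi_h\,\xi_d\,\bar\xi_{d+h}],$$
$$F_t=\sum_{v,u'}f_vf_{u'}\big(\eta(t+u'-v)-\mathbf 1[t>0]\big)\sigma_v\sigma_{t+u'}.$$
Then $J(h,-d)=\overline{J(h,d)}$, and
$$\sum_t\|F_t\|_\infty\le\sum_{v,u'}|f_vf_{u'}|\,(1+|u'-v|+\|\kappa\|_1)<\infty.$$

Fix $d$ and consider the three terms of the weight.

- The term 1 contributes $J(h,d)$.
- The first $\eta$ subtracts $\mathbf 1[d>h]\,J(h,d)+\mathbb E[F_{d-h}\,\bar\xi_{-h}\,\bar\xi_d]$.
- The second $\eta$ subtracts the complex conjugate of the previous expression, evaluated at $-d$. This follows by exchanging $(u,v)$ with $(u',v')$.

Summing over $d$ gives
$$\mathcal V(k^{(h)})=\sum_{|d|\le h}J(h,d)-2\operatorname{Re}\sum_t\mathbb E[F_t\,\bar\xi_{-h}\,\bar\xi_{h+t}].\tag{10}$$

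Take Cesàro means over $h$. The second sum in (10) tends to zero, by (7) and the summability of $\|F_t\|_\infty$. For the first sum, fix an integer $b\ge1$, let $h>2b$, and split the range of $d$ into three parts.

1. **The ends, $h-b\le|d|\le h$.** For fixed $t$ we have $J(h,h+t)=\mathbb E[\xi_0\xi_t\,\bar\xi_{-h}\bar\xi_{h+t}]$. By (7), these terms and their conjugates have Cesàro limit zero.

2. **The intermediate range, $b<|d|<h-b$.** For $0<d<h$ we have $J(h,d)=\Gamma(d,h-d,d)$. By Lemma 4, this part is $O(1/b)$, uniformly in $h$.

3. **The center, $|d|\le b$.** Here $J(h,d)=\mathbb E\big[(\bar\xi_0\xi_d)\cdot U^h\overline{(\bar\xi_0\xi_d)}\big]$, which has Cesàro limit $\|\Pi(\bar\xi_0\xi_d)\|^2\ge0$. For $d=0$ the limit is at least $(\mathbb E|\xi_0|^2)^2$.

Together with (9), these give
$$0\ge(\mathbb E|\xi_0|^2)^2-O(1/b)$$
for every $b$. This contradicts $\mathbb E|\xi_0|^2>0$. Hence $\varphi(Z)$ is finite, and Section A.1 shows that $R(P)\sigma=0$. □
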